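# The Exact Worst-Case Price Of Calibrating Non-Crossing Quantile Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much expected pinball loss a non-crossing lattice model must give up to be calibrated. The class is a single lattice of any size, with nondecreasing feature transforms and unrestricted resolution in the quantile level. For uniformly weighted levels, requiring every coverage probability to be within $\varepsilon\le 1/2$ of nominal multiplies the best achievable loss by exactly $1+(1-2\varepsilon)^2$ in the worst case over data distributions. The lower bound holds for any method whose output stays in the class. The upper bound is attained by making the central quantile surfaces parallel. We also find the exact factor for every positive, symmetric, unimodal density of levels, and for every distribution of levels when $\varepsilon=0$. Finally, for uniform levels and under continuity assumptions, a loss minimizer with calibration error $\varepsilon_0$ can be brought to error $\varepsilon$ at a factor of $1+(\varepsilon_0-\varepsilon)^2/(\varepsilon_0(1-\varepsilon_0))$, and this is sharp for a one-feature lattice.

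## 1 Introduction

A clinic that posts quantiles of its waiting time wants three things from them. The posted 90% time should never be shorter than the posted 80% time. About 90% of patients should be seen within the posted 90% time. And the estimates should respond to features, such as the length of the queue, well enough to have a small loss. These requirements are *non-crossing*, *calibration* and *accuracy*.

Narayan et al. (2024) pursue the first and third by minimizing an expected pinball loss over lattice models that are monotonic in the quantile level. They also report good calibration in experiments, and ask whether their approach improves the calibration of prediction intervals. We study how far calibration can be improved within such a model class, and at what cost.

### 1.1 Formal Definitions

Let $(X,Y)$ be a feature vector and a real label with $E|Y|<\infty$. A model $f(x,\tau)$ is *non-crossing* if it is nondecreasing in $\tau\in(0,1)$ for every $x$. Let $\mathcal T\sim P_{\mathcal T}$ be a random level in $(0,1)$, independent of $(X,Y)$. The pinball loss and the *risk* are
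$$L_\tau(y,z)=\tau(y-z)_++(1-\tau)(z-y)_+,\qquad R(f)=E\,L_{\mathcal T}(Y,f(X,\mathcal T)).$$

Write $C^-(\tau)=P(Y<f(X,\tau))$ and $C^+(\tau)=P(Y\le f(X,\tau))$. Let $d_f(\tau)$ be the distance from $\tau$ to the interval $[C^-(\tau),C^+(\tau)]$, which is $|C^+(\tau)-\tau|$ when there are no ties. The maximum and mean calibration errors are
$$\operatorname{err}(f)=\sup_\tau d_f(\tau),\qquad \operatorname{err}_1(f)=\int_0^1d_f(\tau)\,d\tau .$$
The second is a population version of the metric reported by Narayan et al. (2024).

### 1.2 What Does Calibration Cost?

If crossing is allowed, calibration is free. Adding to $f(\cdot,\tau)$ the $\tau$-quantile of its residual calibrates that level without increasing the loss. These shifts, however, can make the quantiles cross.

Our main result, Theorem 1, gives the exact worst-case cost when crossing is forbidden. It concerns a single lattice with nondecreasing feature transforms and unrestricted resolution in $\tau$. For uniform $P_{\mathcal T}$, the constraint $\operatorname{err}(f)\le\varepsilon$ costs a factor of
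$$1+(1-2\varepsilon)^2,\qquad 0\le\varepsilon\le 1/2 .$$
Thus exact calibration can double the loss, and a tolerance of five percentage points can still raise it by 81%. The lower bound covers every member of the class, so no change of training objective and no amount of data avoids it.

### 1.3 What If The Trained Model Is Nearly Calibrated?

Theorem 2 refines the answer for uniform $P_{\mathcal T}$, when the label has no conditional atoms and the risk minimizer is continuous in $\tau$. If that minimizer has error $\varepsilon_0$, then exact calibration costs at most a factor of $1/(1-\varepsilon_0)$. We give the corresponding factor for every target error, and show that it is sharp for a one-feature lattice.

### 1.4 Paper Organization

Section 2 sets up the problem and reviews related work. Section 3 gives the worst-case price, and Section 4 gives the refinement for trained models. Proofs are in the Appendix.

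## 2 Calibrating A Legitimate Inverse CDF

Fix $D\ge1$ features in $[0,1]$ and a regular grid with $N\ge2$ knots per feature. Let $\psi_v$ be the multilinear interpolation weight of vertex $v$. A *lattice class* $\mathcal F$ consists of the models
$$f(x,\tau)=\sum_v\psi_v\big(c_1(x_1),\dots,c_D(x_D)\big)\,\beta_v(\tau). \tag{1}$$
Each $\beta_v:(0,1)\to\mathbb R$ is an arbitrary nondecreasing function. Each feature transform $c_j:[0,1]\to[0,1]$ is chosen from a given family of nondecreasing functions that contains the identity. The family may contain only the identity, or it may contain all nondecreasing functions. This is the calibrated lattice of Gupta et al. (2016) with unlimited resolution in $\tau$. We call the $c_j$ transforms rather than calibrators to avoid a clash of terms.

The *price of calibration* is
$$\operatorname{Price}(\varepsilon)=\sup_{(X,Y)}\ \frac{\inf\{R(f):f\in\mathcal F,\ \operatorname{err}(f)\le\varepsilon\}}{\inf\{R(f):f\in\mathcal F\}}, \tag{2}$$
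where the supremum is over distributions with a positive denominator. Define $\operatorname{Price}_1$ in the same way using $\operatorname{err}_1$.

Our upper bounds need only two properties of the class. Call a class of non-crossing models *closed* if, whenever it contains $f$, it also contains:

- $f(x,\varphi(\tau))$ for every nondecreasing $\varphi:(0,1)\to(0,1)$;
- $f(x,\tau)+g(\tau)$ for every nondecreasing $g$.

Lattice classes are closed because their interpolation weights sum to one.

Call $P_{\mathcal T}$ *central* if it has a density that is positive on $(0,1)$, symmetric about $1/2$, and nondecreasing on $(0,1/2]$. Examples are the uniform distribution and $\mathrm{Beta}(k,k)$ with $k\ge1$.

### 2.1 Related Work In Non-Crossing And Calibration

Single-level quantile regression with an intercept is calibrated on its training data (Koenker & Bassett, 1978). Takeuchi et al. (2006) pointed out that non-crossing constraints can destroy this property. Narayan et al. (2021) proposed enforcing it with rate constraints. The numerator of (2) is the population form of that constrained problem, with one constraint at every level. Chung et al. (2021) showed that the pinball loss can become detached from calibration in expressive models.

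Ding et al. (2025) achieve calibration without crossings online, with no regret relative to a base forecaster. Their forecasts are not confined to a fixed model class. Rearrangement (Chernozhukov et al., 2010) also generally leaves the class. We know of no earlier determination of (2).

### 2.2 Related Work In Recalibration And Scoring Rules

Kuleshov et al. (2018) calibrate a model by relabeling its levels. A recent preprint (arXiv:2612.43267) shows that such relabeling can increase the pinball loss, because the loss weights observations by their scale and coverage does not. Our hard distributions exploit the same mismatch against every model in the class. Theorem 2 bounds the increase when the starting model is a risk minimizer.

Three ingredients of our proofs are classical:

- The decomposition of a loss over thresholds is used as in Ehm et al. (2016).
- The tail estimate in Lemma 2 adapts the factor-two argument for averaged p-values (Rüschendorf, 1982; Meng, 1994).
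- At $\varepsilon=0$, our construction has parallel quantile surfaces, as in composite quantile regression (Zou & Yuan, 2008). For uniform levels, its factor of two is a form of the inequality between mean absolute deviation and Gini's mean difference.

## 3 The Price Of Calibration

Let $\mu=E\mathcal T$, and define
$$h(\tau)=\min\Big\{\frac\tau\mu,\frac{1-\tau}{1-\mu}\Big\},\qquad
K(\varepsilon)=1+\frac{E\big[(1-h(\mathcal T))\,\mathbb 1(\varepsilon\le\mathcal T\le1-\varepsilon)\big]}{E\,h(\mathcal T)} .$$

**Theorem 1.** *Suppose that either (a) $P_{\mathcal T}$ is central and $0\le\varepsilon\le1/2$, or (b) $P_{\mathcal T}$ is arbitrary and $\varepsilon=0$. Then every lattice class satisfies*
$$\operatorname{Price}(\varepsilon)=K(\varepsilon).$$
*The upper bound holds for every closed class and every data distribution: for each member $f$ of finite risk, there is a member $\tilde f$ with $\operatorname{err}(\tilde f)\le\varepsilon$ and $R(\tilde f)\le K(\varepsilon)R(f)$.*

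The price does not depend on the number of features, on the number of knots, or on whether the transforms are learned.

### 3.1 Attaining The Price

We build $\tilde f$ in two steps. First we freeze the model on the central levels $I=[\varepsilon,1-\varepsilon]\cap(0,1)$. For $t\in I$, let
$$f_t(x,\tau)=\begin{cases}f(x,t),&\tau\in I,\\ f(x,\tau),&\tau\notin I.\end{cases}$$

**Lemma 1.** *In case (a) or (b), for every non-crossing $f$ of finite risk there is a $t\in I$ with $R(f_t)\le K(\varepsilon)R(f)$.*

Then we add the best nondecreasing offset. This cannot increase the risk, and it forces approximate calibration.

**Lemma 2.** *Let $P_{\mathcal T}$ be central and $0<\varepsilon\le1/2$. Let $f_0$ be non-crossing, of finite risk, and constant in $\tau$ on $I$. Then $R(f_0+g)$ has a minimizer over nondecreasing $g$. For every minimizer, $f=f_0+g$ satisfies*
$$C^+(1-\alpha)\ge1-2\alpha,\qquad C^-(\alpha)\le2\alpha\qquad(0<\alpha\le1/2), \tag{3}$$
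$$C^+(\tau)\ge\min\{\tau,1-2\varepsilon\},\qquad C^-(\tau)\le\max\{\tau,2\varepsilon\}\qquad(\varepsilon<\tau<1-\varepsilon). \tag{4}$$
*Consequently, $\operatorname{err}(f)\le\varepsilon$ and $\operatorname{err}_1(f)\le3\varepsilon^2$.*

For lattices, both steps can be built into training.

**Corollary 1.** *Let $P_{\mathcal T}$ be central and $0<\varepsilon\le1/2$. Let $\mathcal F_\varepsilon$ contain the models in the lattice class $\mathcal F$ for which every difference $\beta_v-\beta_{v'}$ is constant on $I$. Every risk minimizer over $\mathcal F_\varepsilon$ has calibration error at most $\varepsilon$ and risk at most $K(\varepsilon)\inf_{\mathcal F}R$.*

With fixed transforms, this is a convex problem with linear constraints on the parameters. It attains the best possible worst-case trade-off without any constraint that depends on the data. Since ties are allowed, the corollary also applies to the empirical distribution of a training set.

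### 3.2 Why No Method Does Better

The hard distribution has a common group with very little noise and a rare group whose label takes roughly two values. A steep trend forces both groups into one lattice cell, whatever transform is learned.

Calibration is decided almost entirely by the common group. It forces that group's predicted quantiles to be nearly constant on $I$. Those quantiles are a convex combination of the rare group's quantiles and another nondecreasing curve, so the rare group's quantiles must also be nearly constant on $I$. But the rare group accounts for nearly all of the risk. Appendix A.4 gives the details.

### 3.3 Example 1: Uniform And Beta Levels

For uniform levels, $h(\tau)=2\min\{\tau,1-\tau\}$, and so $K(\varepsilon)=1+(1-2\varepsilon)^2$.

| Tolerance $\varepsilon$ | 0 | 0.01 | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|---|
| Price | 2 | 1.9604 | 1.81 | 1.64 | 1.25 | 1 |

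For $\mathrm{Beta}(2,2)$ levels, writing $r=1-2\varepsilon$ gives $K(\varepsilon)=1+(6r^2-3r^4)/5$. Exact calibration then costs $8/5$.

### 3.4 Example 2: A Single Prediction Interval

Let $\mathcal T$ be uniform on $\{\alpha/2,1-\alpha/2\}$. Then $h(\mathcal T)=\alpha$, so $K(0)=1/\alpha$. In this case the lower-bound proof uses calibration only at the two endpoints. Requiring a non-crossing 90% interval to leave exactly 5% in each tail therefore has a worst-case price of ten.

### 3.5 Extension To Mean Calibration Error

**Corollary 2.** *For a lattice class, central $P_{\mathcal T}$, and $0\le\varepsilon_1\le1/8$,*
$$K\big(\sqrt{2\varepsilon_1}\big)\le\operatorname{Price}_1(\varepsilon_1)\le K\big(\sqrt{\varepsilon_1/3}\big).$$

For uniform levels this gives $\operatorname{Price}_1(\varepsilon_1)=2-\Theta(\sqrt{\varepsilon_1})$ as $\varepsilon_1\to0$. For instance, guaranteeing a mean error of $0.02$ has a price of at least $1.36$.

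## 4 Repairing A Trained Model

The next result measures the cost of calibration by how far the risk minimizer is from being calibrated. For $0\le\varepsilon<\varepsilon_0\le1/2$, let
$$K(\varepsilon;\varepsilon_0)=1+\frac{(\varepsilon_0-\varepsilon)^2}{\varepsilon_0(1-\varepsilon_0)} .$$

**Theorem 2.** *Let $P_{\mathcal T}$ be uniform.*

*(i) Suppose that $Y$ given $X$ has no atoms. Let $f$ be continuous in $\tau$, have finite risk, and minimize the risk over a closed class. Then $\varepsilon_0=\operatorname{err}(f)\le1/2$. For every $0\le\varepsilon<\varepsilon_0$, some relabeling $\tilde f(x,\tau)=f(x,\varphi(\tau))$ in the class satisfies*
$$\operatorname{err}(\tilde f)\le\varepsilon,\qquad R(\tilde f)\le K(\varepsilon;\varepsilon_0)R(f).$$

*(ii) Take the lattice class with $D=1$, $N=2$ and the identity transform. For every $0\le\varepsilon<\varepsilon_0\le1/2$ and $\gamma>0$, there are a distribution and a minimizer $f^*$ that satisfy the assumptions of (i) and have two further properties. First, $\varepsilon_0-\gamma\le\operatorname{err}(f^*)\le\varepsilon_0$. Second, every $f$ in the class with $\operatorname{err}(f)\le\varepsilon$ has $R(f)\ge(K(\varepsilon;\varepsilon_0)-\gamma)R(f^*)$.*

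The relabeling moves each level toward its actual coverage and stops once it is within $\varepsilon$. At $\varepsilon=0$ it is the recalibration of Kuleshov et al. (2018), and its cost is at most $1/(1-\varepsilon_0)$. A minimizer whose worst level is off by ten percentage points can therefore be calibrated exactly for at most $1/9$ more loss. Taking $\varepsilon_0=1/2$ recovers the factor in Example 1.

## 5 Conclusions And Some Open Questions

Within a single lattice with nondecreasing transforms, non-crossing and calibration together can cost accuracy. We found the exact worst-case cost for central level distributions, and for all level distributions under exact calibration. Making the central quantile surfaces parallel attains it.

Our lower bounds use strongly heteroskedastic data with discrete features. They do not conflict with the favorable experiments of Narayan et al. (2024), and the price for better-conditioned distributions is open. We also do not claim the lower bound for ensembles with separately learned transforms, for non-monotonic transforms, or for models that first embed the features with a neural network. The upper bound applies to those classes whenever they are closed.

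We have not determined the price for non-central $P_{\mathcal T}$ with $\varepsilon>0$, and Corollary 2 leaves a gap in the constants. It would also be useful to know the price of forbidding only undercoverage.

### Broader Impact Statement

In our examples, a constraint on overall coverage is met by degrading the predictions for a small group with high variance. Practitioners who impose such constraints should check the loss on those groups as well.

## A Appendix

We repeatedly use three facts about $L_\tau(y,z)$. It is affine in $\tau$. It is convex and 1-Lipschitz in $z$, with right derivative $\mathbb 1(y\le z)-\tau$. It is at least $\min\{\tau,1-\tau\}|y-z|$.

### A.1 Proof of Lemma 1

*The case $\varepsilon=0$.* Here $R(f_t)=EL_\mu(Y,f(X,t))$. Since $L_\tau\ge h(\tau)L_\mu$, we have $R(f)\ge\int h(t)R(f_t)\,dP_{\mathcal T}(t)$. Some $t$ therefore has $R(f_t)\le R(f)/Eh(\mathcal T)=K(0)R(f)$.

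*The case $\varepsilon=1/2$.* Here $f_t=f$.

*The case $0<\varepsilon<1/2$.* We choose $t$ at random. Put $W(p)=\int_0^pu\,dP_{\mathcal T}(u)$, $\pi=P_{\mathcal T}(I)$ and $K=K(\varepsilon)$. Symmetry gives
$$W(1-\varepsilon)-W(\varepsilon)=\frac\pi2,\qquad KW(1/2)=W(\varepsilon)+\frac\pi4 .$$
On $I$, define
$$G(p)=\frac2\pi\big(KW(p)-W(\varepsilon)\big).$$
This function is continuous, nonnegative and increasing, and $G(1/2)=1/2$. Let $t\in I$ be a random variable, symmetric about $1/2$, with $P(t\le p)=G(p)$ for $\varepsilon\le p\le1/2$.

Symmetry of $P_{\mathcal T}$ gives $W(p)+W(1-p)\ge2W(1/2)$, and hence $G(p)+G(1-p)\ge1$. For $1/2<p<1-\varepsilon$ we thus have $P(t\le p)=1-G(1-p)\le G(p)$. Therefore
$$W(\varepsilon)+\frac\pi2P(t\le p)\le KW(p)\qquad(\varepsilon\le p\le1-\varepsilon), \tag{5}$$
where at $p=1-\varepsilon$ the left side equals $W(1-\varepsilon)$.

Fix $(x,y)$ and $z>0$. The set $\{u:y-f(x,u)>z\}$ is an initial interval. Call its right endpoint $p(z)$, with $p(z)=0$ if it is empty. The underprediction part of the loss is
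$$\int u\,(y-f(x,u))_+\,dP_{\mathcal T}(u)=\int_0^\infty W(p(z))\,dz .$$
Now replace $f$ by $f_t$. If $p(z)\notin I$, the set is unchanged. If $p(z)\in I$, its contribution becomes at most $W(\varepsilon)+\frac\pi2\mathbb 1(t\le p(z))$. By (5), averaging over $t$ bounds the new underprediction loss by $K$ times the old one.

Both $t$ and $\mathcal T$ are symmetric, so the same bound holds for overprediction. Integrating over $(x,y)$ gives $E_tR(f_t)\le KR(f)$, and some $t$ satisfies the claim. ∎

### A.2 Proof of Lemma 2

*Existence.* Take a minimizing sequence $g_n$ with $R(f_0+g_n)\le R(f_0)$. The triangle inequality gives
$$E\big[\min\{\mathcal T,1-\mathcal T\}\,|g_n(\mathcal T)|\big]\le2R(f_0).$$
The $g_n$ are monotonic and the density $w$ of $\mathcal T$ is positive, so the $g_n$ are locally uniformly bounded. Helly's selection theorem gives a pointwise convergent subsequence. By Fatou's lemma, its limit is a minimizer.

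We prove the statements about $C^+$. Those about $C^-$ follow by the reflection $(y,\tau)\mapsto(-y,1-\tau)$.

*Proof of (3).* Adding a positive constant to $g$ on $(1-2\alpha,1)$ preserves monotonicity. The right derivative of the risk in this direction is nonnegative, so
$$\int_{1-2\alpha}^1\big(C^+(u)-u\big)w(u)\,du\ge0 .$$
Substitute $v=1-u$, and use that $1-C^+$ is nonnegative and nonincreasing. This gives
$$\big(1-C^+(1-\alpha)\big)\int_\alpha^{2\alpha}w(v)\,dv\le\int_0^{2\alpha}v\,w(v)\,dv .$$
For $0<v<\alpha\le1/2$, centrality gives $w(v)\le w(2\alpha-v)$. Hence
$$\int_0^\alpha v\,w(v)\,dv\le\int_\alpha^{2\alpha}(2\alpha-v)w(v)\,dv .$$
The right side of the previous display is therefore at most $2\alpha\int_\alpha^{2\alpha}w$, which proves (3).

*Proof of (4).* Let $F$ be the CDF of the residual $V=Y-f_0(X,1/2)$. On $I$ we have $C^+(u)=F(g(u))$.

Suppose that $F(g(\tau))<\min\{\tau,1-2\varepsilon\}$ for some $\tau\in(\varepsilon,1-\varepsilon)$. By right continuity, some $q>g(\tau)$ also has $F(q)<\min\{\tau,1-2\varepsilon\}$. By (3), $F(g(1-\varepsilon))\ge1-2\varepsilon$, so $q<g(1-\varepsilon)$.

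Put $a=\max\{\varepsilon,F(q)\}<\tau$, and replace $g$ by $\max\{g,q\}$ on $(a,1)$. The new offset is nondecreasing and differs from $g$ only within $I$. For $u>a$, the function $z\mapsto EL_u(V,z)$ is strictly decreasing on $(-\infty,q]$, because its right derivative there is $F(z)-u<0$. So the loss increases at no level and strictly decreases on $(a,\tau]$. This contradicts minimality.

*The error bounds.* The shortfall $(\tau-C^+(\tau))_+$ is at most
$$\tau\ \text{ on }(0,\varepsilon],\qquad(\tau-1+2\varepsilon)_+\ \text{ on }(\varepsilon,1-\varepsilon),\qquad1-\tau\ \text{ on }[1-\varepsilon,1).$$
Each expression is at most $\varepsilon$ on its interval and has integral at most $\varepsilon^2/2$ there. The excess $(C^-(\tau)-\tau)_+$ is bounded in the same way. ∎

### A.3 Proof of the Upper Bound in Theorem 1 and of Corollary 1

Choose $t$ by Lemma 1. The model $f_t$ is a nondecreasing relabeling of $f$, so it belongs to the closed class.

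For $\varepsilon>0$, apply Lemma 2 with $f_0=f_t$. For $\varepsilon=0$, let $g$ be the quantile function of $Y-f(X,t)$. Then $f_t+g$ has calibration error zero, and $g(\tau)$ is an optimal shift at every level. In both cases, $\tilde f=f_t+g$ has error at most $\varepsilon$ and $R(\tilde f)\le R(f_t)\le K(\varepsilon)R(f)$.

For Corollary 1, the models $f_t$ belong to $\mathcal F_\varepsilon$, which gives the risk bound. Given a minimizer over $\mathcal F_\varepsilon$, let $g$ agree with one of its curves $\beta_v$ on $I$, and extend $g$ by its endpoint values. Every $\beta_{v'}-g$ is then nondecreasing and constant on $I$. So the minimizer has the form $f_0+g$ in Lemma 2. Replacing $g$ by any other nondecreasing offset stays within $\mathcal F_\varepsilon$. Hence $g$ is an optimal offset, and Lemma 2 applies. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Since $K(1/2)=1$ in case (a), we may assume $\varepsilon<1/2$. Let $\eta\in(0,1/4)$ be small enough that
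$$J=(\varepsilon+2\eta,\ 1-\varepsilon-2\eta)$$
contains $\mu$ and has positive $P_{\mathcal T}$-probability. Define
$$\delta=\eta^2,\qquad p_0=\min\big\{E[\mathcal T\,\mathbb 1(\mathcal T\le\mu)],\ E[(1-\mathcal T)\mathbb 1(\mathcal T\ge\mu)]\big\}>0,$$
$$b=2+\frac{N\eta}{\delta p_0},\qquad M=\frac{8b}\delta .$$

**The distribution.** Set all features except the first to zero. Rescale the first to $s\in[0,N-1]$, so that the knots are the integers. Let $\zeta$ be linear between integers, with $\zeta(j)=0$ for even $j$ and $\zeta(j)=1$ for odd $j$. The feature $S$ equals:

- $\delta$ with probability $1-\eta-\delta$;
- $1/2$ with probability $\eta$;
- each of $0,1,\dots,N-1$ with probability $\delta/N$.

Independently, let $Z$ be uniform on $[-1,1]$, and let $\xi\in\{-1,1\}$ have $P(\xi=-1)=\mu$. Set
$$Y=M\zeta(S)+\xi\,\mathbb 1(S=1/2)+\delta^2Z .$$
With $\rho=2\mu(1-\mu)$, direct calculation gives
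$$\min_zEL_\tau(\xi,z)=\rho\,h(\tau), \tag{6}$$
attained at $z=\operatorname{sgn}(\tau-\mu)$. Adding independent noise to $\xi$ cannot lower this minimum.

**A model with small risk.** The model
$$f^\circ(s,\tau)=M\zeta(s)+\min\{2s,2\}\operatorname{sgn}(\tau-\mu)$$
belongs to $\mathcal F$ with identity transforms. Ignoring $Z$, its loss is at most $2\delta$ at $s=\delta$ and at most $2$ at the knots. Therefore
$$R(f^\circ)\le\eta\rho\,Eh(\mathcal T)+5\delta . \tag{7}$$

Now let $f\in\mathcal F$ have $\operatorname{err}(f)\le\varepsilon$. We will bound $R(f)/\eta$ below by a quantity that is at most $\rho\le1/2$. We may therefore assume $R(f)\le\eta$.

**Step 1: the trend must be fitted.** Put $m(s)=f(s,\mu)$. Every support point has probability at least $\delta/N$, and $|Y-M\zeta(S)|\le2$.

Suppose that $m(s)$ exceeds $M\zeta(s)+2$ by $a>0$. By non-crossing, so does $f(s,\tau)$ for every $\tau\ge\mu$, and hence $R(f)\ge(\delta/N)p_0a$. The same argument applies below the trend. At every support point, then,
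$$|m(s)-M\zeta(s)|\le b . \tag{8}$$

**Step 2: three points share a cell.** Let $r(s)\in[0,N-1]$ be the transformed position of $s$, which is nondecreasing in $s$. The other features are constant, so $f(s,\tau)=\Gamma(r(s),\tau)$, where $\Gamma(\cdot,\tau)$ is linear between consecutive integers.

By (8), the values $m(1/2),m(1),m(2),\dots,m(N-1)$ make $N-1$ strict moves, alternately up and down. The range of $r$ traversed by each move overlaps, in positive length, a cell on which the slope of $\Gamma(\cdot,\mu)$ has the sign of that move. These cells occur in order, and consecutive ones are distinct. There are only $N-1$ cells, so the first move uses the first cell. Hence $r(1/2)<1$.

The points $r(0)\le r(\delta)\le r(1/2)$ thus lie in one cell, and for all $\tau$,
$$f(\delta,\tau)=(1-\lambda)f(0,\tau)+\lambda f(1/2,\tau) \tag{9}$$
for a fixed $\lambda\in[0,1]$. Evaluating at $\tau=\mu$ and using (8),
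$$\lambda=\frac{m(\delta)-m(0)}{m(1/2)-m(0)}\ge\frac{6b}{M}\ge\frac\delta2 .$$

**Step 3: calibration flattens the rare group.** For every $\tau\in J$,
$$|f(\delta,\tau)-M\delta|\le\delta^2 . \tag{10}$$
Indeed, a larger prediction gives $C^-(\tau)\ge1-2\eta>\tau+\varepsilon$. A smaller one gives $C^+(\tau)\le2\eta<\tau-\varepsilon$.

Both terms on the right of (9) are nondecreasing in $\tau$. So $f(1/2,\cdot)$ varies by at most $2\delta^2/\lambda\le4\delta$ on $J$.

**Step 4: the resulting loss.** Let $\mu_J=E[\mathcal T\mid\mathcal T\in J]$. On $J$, replace $f(1/2,\tau)$ by the constant $m(1/2)$, which changes the loss by at most $4\delta$. Because the loss is affine in $\tau$, the average loss of a constant over $J$ is its loss at level $\mu_J$. Applying (6) at $\mu_J$ and at each level outside $J$ gives
$$\frac{R(f)}\eta\ge\rho\Big(P_{\mathcal T}(J)\,h(\mu_J)+E\big[h(\mathcal T)\mathbb 1(\mathcal T\notin J)\big]\Big)-4\delta . \tag{11}$$

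Let $\eta\to0$. In both cases (a) and (b), $P_{\mathcal T}(J)\to P_{\mathcal T}(I)$ and $\mu_J\to\mu$. The right side of (11) therefore tends to $\rho K(\varepsilon)Eh(\mathcal T)$. The denominator in (2) is positive by (6), and it is bounded above by (7). Since $\delta/\eta\to0$, we conclude that $\operatorname{Price}(\varepsilon)\ge K(\varepsilon)$. ∎

### A.5 Proof of Corollary 2

For the upper bound, use the construction in A.3 with $\varepsilon=\sqrt{\varepsilon_1/3}$. Its mean error is at most $3\varepsilon^2=\varepsilon_1$.

For the lower bound, take $\varepsilon=\sqrt{2\varepsilon_1}$ in A.4. Calibration was used there only to prove (10). Suppose that $f(\delta,\tau)>M\delta+\delta^2$ for some $\tau\in J$. Then $C^-(u)\ge1-2\eta$ for all $u\ge\tau$, so
$$\operatorname{err}_1(f)\ge\tfrac12(1-2\eta-\tau)^2>\tfrac12\varepsilon^2=\varepsilon_1 .$$
A prediction that is too small is handled symmetrically. Thus $\operatorname{err}_1(f)\le\varepsilon_1$ implies (10), and the rest of A.4 is unchanged. ∎

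### A.6 Proof of Theorem 2(i)

The assumptions make $C=C^+=C^-$ continuous. The zero offset is optimal for $f$. Lemma 2, applied with tolerance $1/2$ and $f_0=f$, therefore gives
$$|C(p)-p|\le\min\{p,1-p\}. \tag{12}$$
In particular, $\varepsilon_0\le1/2$, and $C$ extends continuously to $[0,1]$ with $C(0)=0$ and $C(1)=1$.

Let $A(p)=E(Y-f(X,p))_+$ and $B(p)=E(f(X,p)-Y)_+$. These functions are finite, continuous and monotonic on $(0,1)$. Since $C(0)=0$ and $C(1)=1$, dominated convergence gives $A(1-)=0$ and $B(0+)=0$. Let $\nu_A=-dA$ and $\nu_B=dB$ be the associated nonnegative measures.

For a continuous nondecreasing $\theta:[0,1]\to[0,1]$ with $\theta(0)=0$ and $\theta(1)=1$, define
$$\varphi(\tau)=\min\{p:\theta(p)\ge\tau\},\qquad f^\theta(x,\tau)=f(x,\varphi(\tau)).$$
The model $f^\theta$ belongs to the class. Since $\varphi(\tau)\le p$ exactly when $\tau\le\theta(p)$, Tonelli's theorem gives
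$$R(f^\theta)=\frac12\int\theta^2\,d\nu_A+\frac12\int(1-\theta)^2\,d\nu_B .$$

The identity map minimizes this expression. It can be perturbed in either direction by a small multiple of any smooth function with compact support in $(0,1)$. Hence $p\,d\nu_A=(1-p)\,d\nu_B$. With $\nu=\nu_A+\nu_B$, this says $d\nu_A=(1-p)\,d\nu$ and $d\nu_B=p\,d\nu$. Consequently,
$$R(f^\theta)=\frac12\int\Big(p(1-p)+(\theta(p)-p)^2\Big)d\nu(p). \tag{13}$$

Choose
$$\theta(p)=\min\big\{\max\{p,\ C(p)-\varepsilon\},\ C(p)+\varepsilon\big\}.$$
This function is continuous and nondecreasing, and it lies between $p$ and $C(p)$. Because $\theta(\varphi(\tau))=\tau$ and $|\theta-C|\le\varepsilon$, we have $\operatorname{err}(f^\theta)\le\varepsilon$. By (12),
$$|\theta(p)-p|\le\big(\min\{\varepsilon_0,p,1-p\}-\varepsilon\big)_+ .$$
For $p\le1/2$, the square of this bound divided by $p(1-p)$ is nondecreasing up to $p=\varepsilon_0$ and nonincreasing afterward. By symmetry, for all $p$,
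$$(\theta(p)-p)^2\le\frac{(\varepsilon_0-\varepsilon)^2}{\varepsilon_0(1-\varepsilon_0)}\,p(1-p).$$
Substituting in (13) proves the claim. ∎

### A.7 Proof of Theorem 2(ii)

The models are $f(x,\tau)=(1-x)\beta_0(\tau)+x\beta_1(\tau)$. Put $p=\varepsilon_0$, take $\eta$ small, and set $\delta=\eta^3$ and $\kappa=(1-\eta)\delta/\eta$.

**The distribution.** Let $\Delta$ be the piecewise-linear function through
$$(0,0),\quad(p-\eta,\,-p+\eta),\quad(p+\eta,\,p-\eta),\quad(2p,0),\quad(1,0).$$
It has integral zero, is nonpositive before $p$, and is nonnegative after $p$. Also, $|\Delta(u)|\le\min\{u,1-u\}$, and its slopes lie in $[-1,1/\eta]$. Thus $u+\Delta(u)$ and $u-\kappa\Delta(u)$ are continuous CDFs on $[0,1]$. The first vanishes on $[0,p-\eta]$, and the second has a density within $\eta$ of one.

Choose a continuous, strictly increasing $c$ that is within $\delta$ of $-1$ on $[0,p-2\eta]$ and within $\delta$ of $1$ on $[p-\eta,1]$. With probability $1-\eta$, set $X=\delta$ and draw $U$ from the first CDF. With probability $\eta$, set $X=1$ and draw $U$ from the second. Let $Y=Xc(U)$, which has no atoms given $X$.

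**The minimizer.** Let $f^*(x,\tau)=xc(\tau)$, which is continuous in $\tau$. Its coverage is $\tau+(1-\eta)(1-\delta)\Delta(\tau)$. Hence
$$\operatorname{err}(f^*)=(1-\eta)(1-\delta)(p-\eta),$$
which is below $p$ and tends to $p$ as $\eta\to0$.

For any $f$ of finite risk, both $\beta_j$ are integrable against $\min\{\tau,1-\tau\}\,d\tau$. Convexity of the loss gives
$$\begin{aligned}
R(f)-R(f^*)&\ge\int_0^1\Delta\,\Big[(1-\eta)\big((1-\delta)\beta_0+\delta(\beta_1-c)\big)-\eta\kappa(\beta_1-c)\Big]d\tau\\
&=(1-\eta)(1-\delta)\int_0^1\Delta(\tau)\big(\beta_0(\tau)-\beta_0(p)\big)\,d\tau\ \ge\ 0 .
\end{aligned}$$
So $f^*$ is a minimizer.

**The two risks.** Given $X=\delta$, we have $|Y-\delta|\le\delta^2$. Given $X=1$, the variable $\xi=\operatorname{sgn}(U-p)$ has $P(\xi=-1)=p$ and $E|Y-\xi|=O(\eta)$. Write
$$H(\tau)=\min_zEL_\tau(\xi,z)=2\min\{\tau(1-p),\ p(1-\tau)\}.$$
Comparing $f^*$ with the model $x\operatorname{sgn}(\tau-p)$ gives
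$$\frac{R(f^*)}\eta\le\int_0^1H(\tau)\,d\tau+O(\eta)=p(1-p)+O(\eta).$$

If $\operatorname{err}(f)\le\varepsilon$, the argument for (10) shows that $|f(\delta,\tau)-\delta|\le\delta^2$ on $J=(\varepsilon+\eta,1-\varepsilon-\eta)$. Since $\beta_0$ and $\beta_1$ are nondecreasing, $\beta_1$ varies by at most $2\delta$ on $J$. As in Step 4 of A.4, and uniformly over such $f$,
$$\frac{R(f)}\eta\ge|J|\,H(1/2)+\int_{(0,1)\setminus J}H(\tau)\,d\tau-O(\eta)=p(1-2\varepsilon)+\varepsilon^2-O(\eta).$$
Finally,
$$\frac{p(1-2\varepsilon)+\varepsilon^2}{p(1-p)}=1+\frac{(p-\varepsilon)^2}{p(1-p)}=K(\varepsilon;\varepsilon_0).$$
Taking $\eta$ small enough completes the proof. ∎
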